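\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\fo}{\mathfrak o}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hull}{\overline{absco}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}

\title{TRANSIENTS IN SWITCHED LINEAR SYSTEMS.\\
A TUR\'AN--NAZAROV INEQUALITY FOR REACHABLE SETS}
\author{Claude}
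\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time switched linear systems in $\R^N$ are considered, with a bounded
set of modes and a nonpositive maximal Lyapunov exponent. Let $E\subseteq[0,t]$
be any set of positive measure. It is proved that every state reachable at time
$t$ lies in the closed absolutely convex hull of the states reachable from the
same initial point at the times in $E$, dilated by the factor
$C_N(t/|E|)^{N-1}$. The exponent is optimal. The constant depends only on the
dimension, and no quasi-controllability is required. This extends Nazarov's
inequality for exponential polynomials, in a forward form, to arbitrary
switching. The constant $C_N$ is obtained by compactness and is not computed.
For concave families of trajectories with nonpositive exponent, which need not
be generated by matrices, a similar inequality is proved with an explicit
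constant and a larger power of $t/|E|$.
\end{abstract}

\section{INTRODUCTION}

A stable control system may travel far from equilibrium before it settles, and
its rate of decay does not tell how far. Kozyakin, Kuznetsov and Pokrovskii
\cite{KKP} proposed to estimate such excursions from a finite piece of the
dynamics. They form the absolutely convex hull of the states reachable from $x$
during an interval $[0,s]$. If the system is stable and this hull contains the
ball of radius $r$ for every unit vector $x$, then the overshooting is at most
$1/r$. The existence of such an $r>0$ is their quasi-controllability property.
The estimate is lost when the system has a nontrivial invariant subspace, and
it deteriorates when the system nearly has one.

Behind this estimate lies a question that makes sense for every system. How far
can later states protrude from the hull of earlier ones, and how much of the
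earlier history has to be known? For one linear differential equation there is
a classical answer. If $g(\tau)=\sum_{j=1}^Nc_je^{\lambda_j\tau}$ and $E$ is a
subset of positive measure of an interval $I$, then
\begin{equation}\label{Naz}
\sup_I|g|\le e^{|I|\max|\mathrm{Re}\,\lambda_j|}
\left(\frac{C|I|}{|E|}\right)^{N-1}\sup_E|g|
\end{equation}
with an absolute constant $C$. For intervals $E$ this goes back to Tur\'an
\cite{Turan}. The passage to measurable sets, with no dependence on the
frequencies $\mathrm{Im}\,\lambda_j$, is Nazarov's theorem \cite{Nazarov}. The
prototype for algebraic polynomials is the Remez inequality \cite{Remez}.

For switched systems the closest result known to us is the recent bound of
Colbrook and Stepaniants \cite[Theorem 2.1]{CS}, conjectured by Epperlein and
Wirth \cite{EW}. It states that products of length $m$ from a set of $N\times N$
matrices with joint spectral radius $1$ and norms at most $L$ have norms at most
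$\Theta_N(Lm)^{N-1}$. It concerns norms of products, and does not compare the
values of one output at different times. Nor can \eqref{Naz} be applied
directly to such an output. The worst switching law changes with the terminal
time, and the number of switchings is unlimited. Every mode may be strongly
damped while switching sustains the motion. Discrete-time examples show that
worst-case growth can follow a fractional power of time, or no power law at all
\cite{PJ,Morris,VM}.

It is shown below that Nazarov's law, read forward in time, nevertheless holds
under arbitrary switching, with the same exponent $N-1$. Suppose that a switched
linear system with a bounded set of modes has no exponential growth. Then its
worst-case output at time $t$ exceeds the worst-case output on a set
$E\subseteq[0,t]$ of positive measure by a factor of at most $C_N(t/|E|)^{N-1}$.
This holds for each initial state and each output separately. The constant does
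not depend on the number of modes, their norms, or the distance to a reducible
system. Unlike Nazarov's proof, ours gives no value for it. For the more general
$\cO$-families of \cite{KKP} we obtain an explicit constant, but not the optimal
exponent.

Sections \ref{S2} and \ref{S3} contain the definitions and statements. The
proofs occupy Sections \ref{S4}--\ref{S7} and do not use \eqref{Naz}. The main
step is in Section \ref{S6}. There the axis of time scales is cut into a bounded
number of ranges, and in each range the undamped parts of the hull of the
transition matrices are shown to move along one-parameter matrix groups.

\section{$\cO$-FAMILIES AND THEIR ENVELOPES}\label{S2}

Time is continuous, $N\ge2$, and $|E|$ is the Lebesgue measure of $E$. The closed
absolutely convex hull of a set $Z$ is denoted by $\hull Z$. Unless stated
otherwise, $C$ and $c$ are positive constants depending only on $N$, whose
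values may change from line to line.

Let $\cX$ be an $\cO$-family in $\R^N$ in the sense of \cite{KKP}. Denote by
$\cX(x,t)$ the set of states reachable from $x$ in time $t$; it is assumed to be
nonempty. Only the following consequences of the definition are needed:
\begin{itemize}
\item $\cX(x,0)=\{x\}$ and $\cX(x,s+t)=\bigcup_{y\in\cX(x,s)}\cX(y,t)$;
\item $\cX(\lambda x,t)=\lambda\cX(x,t)$ for $\lambda\in\R$, and
$\cX(x+y,t)\subseteq\cX(x,t)+\cX(y,t)$;
\item the function $L(t)=\sup\{\|y\|:y\in\cX(x,t),\ \|x\|\le1\}$ is locally
bounded.
\end{itemize}
The number $\chi=\limsup_{t\to\infty}t^{-1}\ln L(t)$ is the \emph{exponent} of
$\cX$. Every Lyapunov stable family has $\chi\le0$.

\begin{defi}
Let $\cA$ be a nonempty bounded set of real $N\times N$ matrices, called modes.
Let $\cA_t$ be the set of all products $e^{t_mA_m}\cdots e^{t_1A_1}$ with
$A_i\in\cA$, $t_i\ge0$ and $\sum t_i=t$. The family with $\cX(x,t)=\cA_tx$ is
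called a \emph{linear family}.
\end{defi}

\begin{ex}
By the relaxation theorem, the reachable sets of the inclusion
$dx/dt\in\mathrm{co}(\cA x)$ have the same closures as the sets $\cA_tx$. So the
results on linear families apply to this inclusion. In particular they apply to
the system $dx/dt=Ax+bu$, $|u|\le\gamma|\langle v,x\rangle|$, of absolute
stability theory, for which $\cA=\{A\pm\gamma bv^T\}$.
\end{ex}

For a seminorm $p$ put
\[
T_tp(x)=\sup\{p(y):y\in\cX(x,t)\},\qquad p_h=\sup_{0\le t\le h}T_tp .
\]
These are seminorms, and $T_{s+t}=T_sT_t$.

\begin{defi}
For fixed $x$ and $p$ the function $a(t)=T_tp(x)$ is called an \emph{envelope}.
It is \emph{scalar} if $p=|\langle v,\cdot\rangle|$ for some $v\in\R^N$. We write
$a_h(\tau)=\sup_{\tau\le\sigma\le\tau+h}a(\sigma)$.
\end{defi}

Envelopes of linear families are continuous. Every envelope, and every shifted
envelope $a(\tau+\cdot)$ with $\tau\ge0$, is a supremum of scalar envelopes.
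Hence an inequality $a(t)\le K\sup_Sa$ valid for all scalar envelopes is valid
for all envelopes, and remains so when $t$ and $S$ are shifted to the right by
the same amount. By the separation theorem it is equivalent to the inclusions
$\cX(x,t)\subseteq K\hull\bigcup_{\tau\in S}\cX(x,\tau)$, $x\in\R^N$. These
remarks will be used without comment.

\section{OVERSHOOTING}\label{S3}

\subsection{\underline{A priori bounds from a set of times}}

\begin{theorem}\label{main}
For every $N\ge2$ there is a constant $C_N$ with the following property. Let
$\cX$ be a linear family in $\R^N$ with exponent $\chi$, and let
$E\subseteq[0,t]$ be measurable, $|E|>0$. Then for every $x\in\R^N$
\[
\cX(x,t)\subseteq C_N\left(\frac{t}{|E|}\right)^{N-1}
\hull\bigcup_{\tau\in E}e^{\chi(t-\tau)}\cX(x,\tau).
\]
In particular, if $\chi\le0$, every envelope satisfies
$a(t)\le C_N(t/|E|)^{N-1}\sup_Ea$.
\end{theorem}

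\begin{theorem}\label{general}
Let $\cX$ be an $\cO$-family in $\R^N$ with $\chi\le0$, and put
$D=4(25(N+1))^{N-1}$. For every envelope and every measurable $E\subseteq[0,t]$
with $|E|>0$,
\[
a(t)\le D\left(\frac{t}{|E|}\right)^{N^2\ln D}\sup_Ea .
\]
\end{theorem}

The first part of the next statement says that a large response at time $t$ is
preceded by large worst-case responses at most earlier times. The second part
bounds the entire future of a stable system.

\begin{cor}
Let $a$ be an envelope of a linear family.

{\rm(i)} If $\chi\le0$ and $a(t)>0$, then for every $\lambda>0$
\[
|\{\tau\in[0,t]:a(\tau)\le\lambda a(t)\}|\le Ct\lambda^{1/(N-1)} .
\]

{\rm(ii)} If $\chi<0$ and $E\subseteq[0,s]$ has positive measure, then
\[
\sup_{t\ge s}a(t)\le C\left(\frac{s+|\chi|^{-1}}{|E|}\right)^{N-1}\sup_Ea .
\]
\end{cor}

\begin{proof}
For (i) apply Theorem \ref{main} to the set in question. For (ii) apply it for
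each $t\ge s$ and use $t^{N-1}e^{\chi(t-s)}\le C(s+|\chi|^{-1})^{N-1}$.
\end{proof}

\subsection{\underline{Examples}}

\begin{ex}
A single nilpotent Jordan block has $\chi=0$ and the envelope
$a(\tau)=\tau^{N-1}$. The sets $E=[0,\delta]$ show that the exponent $N-1$ in
Theorem \ref{main} cannot be lowered.
\end{ex}

\begin{ex}
The matrix $\mathrm{diag}(0,-\omega)$ has $\chi=0$ and the envelope
$e^{-\omega\tau}$, with $\omega$ arbitrarily large. So the condition that $E$
precede $t$ cannot be dropped. Continuity of time is also essential. For the
discrete system that exchanges two coordinates, an output can vanish at all even
times and equal $1$ at all odd times.
\end{ex}

\begin{ex}
Let two Lyapunov stable switched linear systems of orders $N_1$ and $N_2$, with
bounded sets of modes and fixed initial states, be driven by the same switching
law. The worst-case difference of their outputs is an envelope of their direct
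sum. If it is at most $\delta$ on a set $E\subseteq[0,t]$ of positive measure,
then at time $t$ it is at most $C_{N_1+N_2}(t/|E|)^{N_1+N_2-1}\delta$.
\end{ex}

\section{TIME WINDOWS}\label{S4}

This Section treats the case where $E$ is an interval, and derives Theorem
\ref{general}.

\subsection{\underline{A chain of subspaces}}

Let $V$ be a real or complex space of dimension at most $N$. Let $F$ assign a
nonempty subset of $V$ to each $x\in V$, be bounded on bounded sets, and satisfy
$F(\lambda x)=\lambda F(x)$ and $F(x+y)\subseteq F(x)+F(y)$. Put
$Tp(x)=\sup_{y\in F(x)}p(y)$. The next lemma is a quantitative form of the
dimension count behind the span criterion of \cite{KKP}. It proceeds like the
construction of Krylov subspaces.

\begin{lemma}\label{flag}
Let $\nu$ be a norm and $p$ a seminorm with $T\nu\le\nu$ and $p\le\nu$. Let
$\nu(x)=1$ and $T^mp(x)\ge\theta>0$, where $m\ge1$. For a seminorm $q$ and a
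subspace $U$ write $\|q\|_U=\max\{q(y):y\in U,\ \nu(y)\le1\}$. Then there are
subspaces $V_1\subset\dots\subset V_l$ with $\dim V_k=k$ such that
$\|p\|_{V_l}\ge\theta/4$ and, for every seminorm $q$,
\[
\|q\|_{V_k}\le(9m/\theta)^{k-1}\max_{0\le i<k}T^iq(x),\qquad 1\le k\le l .
\]
\end{lemma}

\begin{proof}
Let $V_1$ be spanned by $x$. Suppose that $V_k$ is constructed and that
$\|p\|_{V_k}<\theta/4$. Measure distances in the norm $\nu$, and put
\[
\zeta=\sup\{\dist(z,V_k):z\in F(y),\ y\in V_k,\ \nu(y)\le1\}.
\]
Consider a trajectory $x_0=x$, $x_{j+1}\in F(x_j)$. It stays in the unit ball, so
a point of $V_k$ nearest to $x_j$ has norm at most $2$. Subadditivity of $F$
gives $\dist(x_{j+1},V_k)\le\dist(x_j,V_k)+2\zeta$. Therefore
$\theta\le2\|p\|_{V_k}+2m\zeta$, and $\zeta>\theta/(4m)$.

Choose $y,z$ as in the definition of $\zeta$ with $\dist(z,V_k)\ge\theta/(4m)$,
and let $V_{k+1}$ be spanned by $V_k$ and $z$. If $y'\in V_k$ and
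$\nu(y'+\lambda z)\le1$, then $|\lambda|\le4m/\theta$ and
$\nu(y')\le1+4m/\theta$. Since $q(z)\le Tq(y)$ and $\theta\le1$,
\[
\|q\|_{V_{k+1}}\le(9m/\theta)\max\{\|q\|_{V_k},\|Tq\|_{V_k}\}.
\]
This is the induction step. The process stops because $V$ has finite dimension.
\end{proof}

\begin{lemma}\label{discrete}
Suppose that $\limsup_m\bigl(\sup_{\|x\|\le1}T^m\|\cdot\|(x)\bigr)^{1/m}\le1$.
Then for every seminorm $p$ and every $m\ge0$
\[
T^mp\le4(25(m+1))^{N-1}\max_{0\le i<N}T^ip .
\]
\end{lemma}

\begin{proof}
Multiplying $F$ by a factor that increases to $1$, we may assume that the upper
limit is less than $1$. Fix $x$. It suffices to treat an $m$ that maximizes
$T^mp(x)/(m+1)^{N-1}$, and we may assume that $m\ge1$ and $T^mp(x)>0$. With
$\lambda=e^{(N-1)/(m+1)}$ we have, for all $j\ge0$,
\[
T^jp(x)\le\Bigl(\frac{j+1}{m+1}\Bigr)^{N-1}T^mp(x)\le\lambda^{j-m}T^mp(x).
\]
For $\xi>0$ apply Lemma \ref{flag} to the map $F/\lambda$, the norm
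$\nu=\sup_j\lambda^{-j}T^j(p+\xi\|\cdot\|)$, the vector $x/\nu(x)$ and $q=p$.
As $\xi\to0$, $\nu(x)$ tends to $\lambda^{-m}T^mp(x)$, and $\theta$ may be taken
to tend to $1$. We obtain
$\lambda^{-m}T^mp(x)\le4(9m)^{N-1}\max_{i<N}T^ip(x)$. It remains to note that
$\lambda^m\le e^{N-1}$ and $9e<25$.
\end{proof}

For the rest of this Section $\cX$ is an $\cO$-family with $\chi\le0$. Apply
Lemma \ref{discrete} to $F=\cX(\cdot,\sigma/m)$ with
$m=\max\{1,\lceil(N-1)\sigma/h\rceil\}$. This gives, for every envelope,
\begin{equation}\label{window}
a(\tau+\sigma)\le C(1+\sigma/h)^{N-1}a_h(\tau),\qquad \tau,\sigma\ge0,\ h>0 .
\end{equation}

\subsection{\underline{Proof of Theorem \ref{general}}}

Let $\gamma=N^{-2}$. For a measurable $S\subseteq[0,t]$ put
\[
U(S)=\{\tau\in\R:\ |S\cap[\tau-l,\tau]|>(1-\gamma)l\ \text{ for some }l>0\}.
\]
Let $\tau\in U(S)$, with corresponding $l$. For each $j=1,\dots,N$ the set of
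$r\in(0,l/N)$ with $\tau-jr\notin S$ has measure less than $\gamma l$. Hence for
some $r$ all $N$ points $\tau-jr$ lie in $S$. Lemma \ref{discrete} with $m=N$
gives $a(\tau)\le D\sup_Sa$.

By the rising sun lemma of F.~Riesz \cite{Riesz}, $S$ has density $1-\gamma$ in
each component of the bounded open set $U(S)$. This set contains almost every
point of $S$, so $|U(S)|=|S|/(1-\gamma)$. If $U(S)$ contains a point to the right
of $t$, then it contains $t$. Thus either $t\in U(S)$ or $U(S)\subseteq[0,t]$.
Starting from $S=E$ and iterating, we capture $t$ in at most
$1+\gamma^{-1}\ln(t/|E|)$ steps. Each step costs a factor $D$. \qed

\subsection{\underline{Growth at the maximal rate}}

If one trajectory set grows as fast as \eqref{window} allows, then $p$ is close
to $p_h$ in the following sense.

\begin{lemma}\label{extremal}
Let $0<h\le t$, $B>0$ and $K\ge1$. Suppose that for some $x$
\[
T_\sigma p(x)\le B(\sigma+h)^{N-1}\quad(\sigma\ge0),\qquad
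T_tp(x)\ge Bt^{N-1}/K .
\]
Put $\nu=\sup_{\sigma\ge0}e^{-\sigma/t}T_\sigma p$. Then
$p_h\le C(p+(h/t)\nu)$ on all of $\R^N$, with $C=C(N,K)$.
\end{lemma}

\begin{proof}
Constants may depend on $K$ in this proof. We may treat $\nu$ as a norm: add
$\xi\sup_\sigma e^{-\sigma/t}T_\sigma\|\cdot\|$ to it and let $\xi\to0$ at the
end. Put $\delta=h/t$. Since $p_h\le e\nu$, only small $\delta$ need be
considered.

The number $\nu(x)$ is comparable with $Bt^{N-1}$. Apply Lemma \ref{flag} to
$F=e^{-1/m}\cX(\cdot,t/m)$, where $m=\lceil t/h\rceil$, and to the vector
$x/\nu(x)$. Here $\theta\ge c$. For $q=p_h$ we have
$\max_{i<N}T^iq(x)\le CBh^{N-1}$, so $\|p_h\|_{V_k}\le C\delta^{N-k}$. As
$\|p\|_{V_l}\ge c$, this forces $l=N$ for small $\delta$.

Thus $p\le p_h\le C\delta\nu$ on the hyperplane $V_{N-1}$, and there is
$z\notin V_{N-1}$ with $\nu(z)=1$ and $p(z)\ge c$. Write any $y$ as
$\lambda z+w$, where $w\in V_{N-1}$. Then
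$c|\lambda|\le p(y)+C\delta(\nu(y)+|\lambda|)$, whence
$|\lambda|\le C(p(y)+\delta\nu(y))$. Substitute this in
$p_h(y)\le e|\lambda|+C\delta(\nu(y)+|\lambda|)$.
\end{proof}

\section{SHORT TIMES}\label{S5}

From now on $\cX$ is a linear family. Its exponent is finite. Replacing each mode
$A$ by $A-\chi I$ reduces Theorem \ref{main} to the case $\chi=0$, which is
assumed in the rest of the paper. The joint spectral radius of a bounded set of
matrices is denoted by $\rho(\cdot)$. It equals the infimum, over all operator
norms, of the supremum of the norm on the set \cite{RS}. We shall also use the
fact that a set of measure $\mu$ contains $N$ points with mutual distances at
least $\mu/(2N)$.

\begin{lemma}\label{interp}
There is $\eps_0=\eps_0(N)\in(0,1)$ with the following property. Let
$1\le k\le N$, $g(z)=\sum_m g_mz^m/m!$ and $G=\max_{m<k}|g_m|$. Suppose that
$|g_m|\le\eps_0N^mG$ for $m\ge k$. If $z_1,\dots,z_k\in[0,6]$ have mutual
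distances at least $\eta\in(0,1]$, then
\[
G+\max_{[0,6]}|g|\le C\eta^{1-k}\max_i|g(z_i)| .
\]
\end{lemma}

\begin{proof}
Write $g=P+r$, where $P$ is the Taylor polynomial of degree less than $k$. Let
$\Lambda$ denote polynomial interpolation at the points $z_i$, so that
$P=\Lambda g-\Lambda r$. By Lagrange's formula the coefficients of $\Lambda g$
are at most $C\eta^{1-k}\max|g(z_i)|$. The function $r$ and its first $N-1$
derivatives are at most $C\eps_0G$ on $[0,6]$. By Newton's formula the same bound
holds for the coefficients of $\Lambda r$. For small $\eps_0$ this term is
absorbed by $G$.
\end{proof}

Since $\chi=0$, the number $\alpha(A)=-N^{-1}\tr A$ is nonnegative for each
$A\in\cA$. Consider the set of traceless matrices
\[
\cA'(h)=\Bigl\{A'=\frac{h\,(A+\alpha(A)I)}{1+h\alpha(A)}:\ A\in\cA\Bigr\},
\]
and put $\varrho(h)=\rho(\cA'(h))$. For $h\le H$ we have
$\varrho(h)\le\varrho(H)\le(H/h)\varrho(h)$. So $\varrho$ is continuous and
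nondecreasing. It tends to $0$ as $h\to0$.

Fix $\eps=\eps(N)\in(0,1/100]$ such that $(1+2\eps)^N-1\le\eps_0$, and small
enough for the next proof. Put
\[
h_*=\sup\{h>0:\varrho(h)\le\eps\}\in(0,\infty].
\]
If $h_*<\infty$, then $\varrho(h_*)=\eps$.

\begin{prop}\label{short}
Let $h$ be finite, $0<h\le h_*$, and let $\tau\ge0$. For every envelope and every
$S\subseteq[\tau,\tau+h]$ of positive measure,
$a_h(\tau)\le C(h/|S|)^{N-1}\sup_Sa$.
\end{prop}

\begin{proof}
We may assume that $\tau=0$, $h=1$ and $p=|\langle v,\cdot\rangle|$. The
constants below do not depend on $\eps$. Let $G_m$ be the supremum of
$|\langle v,A'_m\cdots A'_1x\rangle|$ over all $A'_i\in\cA'(1)$, and let
$G=\max_{m<N}G_m$. Lemma \ref{discrete}, applied to $\cA'(1)/\eps$, gives
\begin{equation}\label{tail}
G_m\le C(m+1)^{N-1}\eps^{m-N+1}G\le C\eps G,\qquad m\ge N .
\end{equation}

Each mode has the form $A=-\alpha I+(1+\alpha)A'$. Take a switching law on
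$[0,\sigma]$, $\sigma\le1$, and let $\Delta$ be the integral of $\alpha$ along
it. The Peano--Baker series bounds its output by
$e^{-\Delta}\sum_m(\sigma+\Delta)^mG_m/m!$. Hence $a_1(0)\le CG$. It remains to
bound $G$.

Some mode $A_0$ has $\alpha(A_0)\le2$. Otherwise, in a norm for which all
$\|A'\|\le1/2$, we would have $\|e^{\sigma A}\|\le e^{-\sigma/2}$ for all modes,
contrary to $\chi=0$. Choose $j<N$ and modes $A_1,\dots,A_j$ with
$|\langle v,A'_j\cdots A'_1x\rangle|\ge G/2$. For $s_0,\dots,s_j\in[1/2,1]$ put
\[
g(z)=\langle v,e^{zs_jA'_j}\cdots e^{zs_1A'_1}e^{zs_0A'_0}x\rangle
=\sum_m g_mz^m/m! .
\]
Then $|g_m|\le N^mG_m$. The number $g_j$ is a polynomial of degree at most $j$ in
the $s_i$, in which $s_1\cdots s_j$ has the coefficient
$j!\,\langle v,A'_j\cdots A'_1x\rangle$. So the $s_i$ can be fixed in such a way
that $|g_j|\ge cG$. By \eqref{tail}, Lemma \ref{interp} applies to $g$ with
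$k=N$, provided $\eps$ is small enough.

Run the modes $A_0,\dots,A_j$ in turn, the mode $A_i$ for the time
$zs_i/(1+\alpha(A_i))$. The total time is $\omega z$, where
$1/6\le\omega\le N$. The output is $g(z)$ multiplied by a factor not less than
$e^{-Nz}$. Thus $|g(\sigma/\omega)|\le e^{6N}a(\sigma)$ for $\sigma\in[0,1]$.
Applying Lemma \ref{interp} at $N$ separated points of $S/\omega$, we get
$G\le C|S|^{1-N}\sup_Sa$.
\end{proof}

\section{LONG TIMES}\label{S6}

Above the scale $h_*$ the dependence on the measure of the set is strictly
better than in Theorem \ref{main}. Put $\kappa=N-3/2$.

\begin{prop}\label{long}
Let $h_*<\infty$, $s>0$ and $t\ge3s$. For every envelope and every
$S\subseteq[s,2s]$ of positive measure,
\[
a(t)\le C\Bigl(\frac ts\Bigr)^{N-1}\Bigl(\frac{s}{|S|}\Bigr)^{\kappa}
\sup_Sa_{h_*} .
\]
\end{prop}

The proof occupies this Section and is by compactness. Ultrapowers and valued
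fields were used earlier, for other inequalities on matrix products, by
Breuillard \cite{Breuillard}.

\subsection{\underline{Passage to an ultraproduct}}

Suppose that the Proposition fails for some $N$. Take a sequence of
counterexamples with scalar envelopes and with $C\to\infty$, and form its
ultraproduct along a free ultrafilter. Times are now hyperreal numbers, and
matrices have entries in the ultrapower of $\mathbb C$. An object is
\emph{internal} if it is given by a sequence of ordinary objects. Suprema,
measures, hulls and joint spectral radii of internal objects are taken termwise,
and the preceding results hold for such objects. In this Section hulls are taken
with complex coefficients.

Let $\fo$ be the ring of finite numbers and $\fm$ the ideal of infinitesimals, so
that $\fo/\fm=\mathbb C$. Until the end of the Section, $C$ and $c$ denote
standard positive numbers, which may depend on the chosen sequence. The notation
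$\xi\lesssim\zeta$ means $\xi\le C\zeta$. To reach a contradiction it is enough
to prove the inequality of the Proposition with such a $C$. Three elementary
facts will be used.

\begin{itemize}
\item[(U)] An internal set of finite numbers is bounded by a standard number.
Indeed, its termwise supremum is attained up to a factor $2$, and so is finite.
This makes constants uniform over internal families.

\item[(M)] Let $Z$ be an internal, termwise bounded set of matrices, and let
$\langle Z\rangle$ be the $\fo$-module it generates. Then $\langle Z\rangle$ is
free of rank at most $d=N^2$, and it is the union of the standard multiples of
$\hull Z$. To see this, choose in $Z$ a basis of its linear span whose
determinant has at least half the supremal modulus, and use Cramer's rule.

\item[(F)] Let $\Theta$ be a matrix of standard size with finite eigenvalues. Let
$f$ be an internal function, holomorphic and bounded by a standard number within
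a standard positive distance of these eigenvalues. Then $f(\Theta)$ is a
polynomial in $\Theta$ of standard degree with coefficients in $\fo$, by
Hermite's interpolation formula. So $f(\Theta)$ preserves every $\fo$-module
that $\Theta$ preserves.
\end{itemize}

\subsection{\underline{The algebra of a time scale}}

For a scale $h>0$ put $K_\sigma=\hull\bigcup_{\sigma\le\tau\le\sigma+h}\cA_\tau$.
Apply \eqref{window} to the action of the system on the space of matrices. This
gives
\begin{equation}\label{KK}
K_\sigma K_\tau\subseteq C_0K_{\sigma+\tau},\qquad
K_{\sigma+r}\subseteq CK_\sigma\quad(0\le r\lesssim h),
\end{equation}
where $C_0$ depends only on $N$. Hence $R_h=\langle K_0\rangle$ is an
$\fo$-algebra with unit $I$. It increases with $h$, and $R_{2h}=R_h$.

The gauge of $K_0$, multiplied by $C_0$, is a submultiplicative norm on the linear
span of $K_0$. The elements of finite norm form $R_h$, and those of infinitesimal
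norm form $\fm R_h$. So $\bar R_h=R_h/\fm R_h$ is an ordinary normed complex
algebra of dimension at most $d$. Let $Q_h$ be its quotient by its radical. It is
a direct sum of full matrix algebras, which we call \emph{blocks}. Let
$\pi:R_h\to Q_h$ be the quotient map, and denote its kernel by $\rad R_h$.

Since $(\rad R_h)^d\subseteq\fm R_h$, every internal subset of $\rad R_h$ has
infinitesimal joint spectral radius. Conversely, suppose that all elements of an
ideal of $R_h$ have only infinitesimal eigenvalues. By the Cayley--Hamilton
theorem its image in $\bar R_h$ is a nil ideal, so it lies in $\rad R_h$.

For $H\ge h$ this applies to the ideal $R_h\cap\rad R_H$. Therefore
$\dim Q_h\le\dim Q_H$. In the case of equality, the inclusion
$R_h\subseteq R_H$ induces an isomorphism, by which we identify $Q_h$ and $Q_H$.

\begin{lemma}\label{idem}
Every minimal idempotent of $Q_h$ equals $\pi(\Pi)$ for some idempotent
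$\Pi\in R_h$. For any such $\Pi$, an internal set of traceless matrices in
$\Pi R_h\Pi$ has infinitesimal joint spectral radius. If $h\ge h_*$, the rank of
$\Pi$ is at most $N-1$.
\end{lemma}

\begin{proof}
If $\pi(y)$ is idempotent, then $y^2-y\in\rad R_h$. So the eigenvalues of $y$ are
infinitely close to $0$ or $1$. Let $\Pi$ be the spectral projection for the
latter group. By (F) it lies in $R_h$, and $\pi(\Pi)=\pi(y)$.

Let $k$ be the rank of $\Pi$. By minimality, each $w\in\Pi R_h\Pi$ differs from
some $\mu\Pi$, $\mu\in\mathbb C$, by an element of $\rad R_h$. Then
$\tr w-k\mu\in\fm$. So the traceless elements lie in $\rad R_h$, which proves the
second assertion.

For $A'\in\cA'(h_*)$ we have $e^{A'}=e^{r\alpha(A)}e^{rA}$, where
$r=h_*/(1+h_*\alpha(A))$. Here $r\le h_*$ and $r\alpha(A)\le1$, so
$e^{A'}\in R_h$ when $h\ge h_*$. The eigenvalues of $A'$ have modulus at most
$\eps$, and (F) gives $A'\in R_h$. If $\Pi=I$, the second assertion would make
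$\varrho(h_*)=\eps$ infinitesimal. Hence $\Pi\ne I$.
\end{proof}

Let $b$ be a block of $Q_h$, equipped with an operator norm, and let $\pi_b$ be
the corresponding component of $\pi$. For $0\le r\lesssim h$ put
\[
w_b(r)=\sup\{\|\pi_b(\Phi)\|:\Phi\in\cA_r\}.
\]
This real-valued function is submultiplicative, and it is bounded on $[0,jh]$ for
every standard $j$. Call $b$ \emph{damped} if $w_b(r)<1$ for some $r\lesssim h$.

This is equivalent to $w_b(jh)\to0$ as $j\to\infty$ through the standard
integers. Indeed, if $r/h$ is not infinitesimal, divide $jh$ by $r$ with a
remainder. If it is infinitesimal, then $w_b(h)\le Cw_b(r)^i$ for all standard
$i$, so $w_b(h)=0$. In particular the definition does not depend on the norm.

The \emph{type} of $h$ is the pair formed by $\dim Q_h$ and the number of damped
blocks. If $H\ge h$ and $Q_H=Q_h$, a block damped at scale $h$ is damped at scale
$H$. So the type is lexicographically nondecreasing in $h$. It takes at most
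$2N^4$ values, and it is the same for $h$ and $2h$.

\subsection{\underline{Admissible ranges of scales}}

Fix $h\ge h_*$; the sets $K_\sigma$ below refer to this $h$. For each undamped
block $b$ fix an idempotent $\Pi_b\in R_h$ that lifts the matrix unit $E_{11}$ of
this block.

\begin{lemma}\label{select}
There is a standard $C_1$ such that every $H\ge h$ of the same type as $h$ has the
following property.
\begin{itemize}
\item[$(P_H)$] For each undamped block $b$ of $Q_h$ there are an internal family
of matrices $u_r=\Pi_bu_r\Pi_b\in C_1K_r$, $0\le r\le H$, and an internal norm on
the range of $\Pi_b$, such that $\|u_r-\Pi_b\|\le\eps$ for all $r$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $y_i,z_j\in R_h$ that lift the matrix units $E_{1i},E_{j1}$ of the block $b$.
This block is undamped at scale $H$, so $w_b(r)\ge1$ for $r\le H$. Hence for each
such $r$ there are $\Phi\in\cA_r$ and indices $i,j$ for which
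$w=\Pi_by_i\Phi z_j\Pi_b$ satisfies $|\tr w|\ge c$. Here $c$ does not depend on
$r$ or $H$. This condition is internal, so the choice can be made internally.

Multiply $w$ by a scalar to obtain $u_r$ with $\tr u_r=\tr\Pi_b$. By \eqref{KK},
$u_r\in C_1K_r$ with $C_1$ independent of $r$ and $H$. By Lemma \ref{idem} at
scale $H$, the set $\{u_r-\Pi_b\}$ has infinitesimal joint spectral radius. This
gives the norm.
\end{proof}

With $C_1$ fixed, $(P_H)$ is an internal property of $H$, inherited by smaller
values of $H$. It may also hold for some $H$ of a different type, and this will
be essential. The next lemma extracts an exact one-parameter group from it.

\begin{lemma}\label{group}
Assume $(P_H)$. Let $b$ be undamped, and put $\Pi=\Pi_b$, $u=u_H$ and
$Y_\sigma=\langle K_\sigma\Pi\rangle$. Then
\[
Y_{dH+\theta H}=Y_{dH}\,u^\theta,\qquad0\le\theta\le3 .
\]
Inverses, logarithms and powers are taken in the algebra $\cE$ of all matrices
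$\Pi w\Pi$, whose unit is $\Pi$.
\end{lemma}

\begin{proof}
\emph{Step 1. Stabilization.} We have
$Y_{\sigma+r}=\langle\cA_rY_\sigma\rangle$. By \eqref{KK}, also
$Y_\sigma u_r\subseteq Y_{\sigma+r}$ for $r\le H$. Fix $r\le H$. The modules
$Z_m=Y_{mr}u_r^{-m}$ increase with $m$, and $Z_{m+1}$ is generated by the images
of $Z_m$ under the maps $y\mapsto\frac12\Phi yu_r^{-1}$, $\Phi\in\cA_r$. These
maps act on a space of dimension at most $d$. Their joint spectral radius is at
most $1$, because $\chi=0$. Lemma \ref{discrete}, the separation theorem and (M)
give
\[
Z_d\subseteq Z_0+\dots+Z_{d-1}=Z_{d-1}.
\]
Thus $Y_{dr}=Y_{(d-1)r}u_r$. Multiplying on the left by $\cA_{\sigma-(d-1)r}$, we
obtain
\begin{equation}\label{stab}
Y_{\sigma+r}=Y_\sigma u_r,\qquad\sigma\ge dH,\quad0\le r\le H .
\end{equation}

\emph{Step 2. A quotient group.} Put $Y=Y_{dH}$ and
$\cJ=\{y\in\cE:Yy\subseteq Y\}$. This is an $\fo$-algebra with unit $\Pi$. By (M)
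and (U) it is the union of the standard multiples of the internal closed
absolutely convex set
\[
J=\{y\in\cE:K_{dH}\Pi y\subseteq K_{dH}\Pi\}.
\]
Let $\cG$ be the group of invertible $g\in\cE$ with $g\cJ g^{-1}=\cJ$. The units
of $\cJ$ form a normal subgroup. Write $[g]$ for the class of $g$ modulo this
subgroup, so that $[g]=[g']$ if and only if $Yg=Yg'$.

The module $Yu_r=\langle\cA_rY\rangle$ is stable under right multiplication by
$\cJ$. Hence $u_r\cJ u_r^{-1}\subseteq\cJ$. Apply (F) to the operator of
conjugation by $u_r$. It follows that $u_r^\theta\in\cG$ for $|\theta|\le3$. By
\eqref{stab}, the class $[u_r][u_{r'}]$ depends only on $r+r'$, and it equals
$[u_{r+r'}]$ when $r+r'\le H$.

\emph{Step 3. Logarithms.} Let $g,g'\in\cG$ lie within $1/10$ of $\Pi$. We claim
that
\begin{equation}\label{logs}
[g]=[g']\iff\log g-\log g'\in\cJ .
\end{equation}
Consider the following operator on $\cE$ and its logarithm:
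\begin{align*}
\Theta y&=gy{g'}^{-1}=(g{g'}^{-1})(g'y{g'}^{-1}),\\
(\log\Theta)y&=(\log g-\log g')\,y+\bigl((\log g')\,y-y\log g'\bigr).
\end{align*}
The operator $\Theta$ preserves $\cJ$ if and only if $g{g'}^{-1}\in\cJ$. In that
case $g{g'}^{-1}$ is a unit of $\cJ$, by (F). The last bracket in the second line
is the logarithm of conjugation by $g'$, so it preserves $\cJ$. Hence $\log\Theta$
preserves $\cJ$ if and only if $\log g-\log g'\in\cJ$. Finally, $\Theta$ is within
$1/4$ of the identity, so by (F) the operators $\Theta$ and $\log\Theta$ preserve
the same modules. This proves \eqref{logs}.

Since $[u_ruu_r^{-1}]=[u]$, we get $u_r(\log u)u_r^{-1}-\log u\in\cJ$. Multiply
this by $\theta\in[-2,2]$ and use \eqref{logs} again. It follows that $[u_r]$
commutes with $[u^\theta]$.

\emph{Step 4. Doubling.} This step uses Hyers' argument for approximately
additive functions \cite{Hyers}. Put $g_r=u_ru^{-r/H}$ for $r\in[0,H]$. Let
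$r'=2r$ if $2r\le H$, and $r'=2r-H$ otherwise. Steps 2 and 3 give
$[g_r^2]=[g_{r'}]$. By \eqref{logs} and (U) there is a standard $C$ with
\[
\log g_r\in\tfrac12\log g_{r'}+\tfrac12CJ,\qquad0\le r\le H .
\]
This relation is internal, so it can be iterated indefinitely in almost every
term of the sequence. The matrices $\log g_r$ are bounded, and $J$ is closed and
absolutely convex. Hence $\log g_r\in CJ$. By \eqref{logs}, $[g_r]$ is trivial,
that is, $[u_r]=[u^{r/H}]$. Three applications of \eqref{stab} with
$r=\theta H/3$ complete the proof.
\end{proof}

\begin{lemma}\label{range}
Assume $(P_H)$. Let $\tau\ge dH$, and let $S'\subseteq[\tau,\tau+H]$ be internal
with $|S'|\ge\eta H>0$. Then
\[
a_{2H}(\tau+H)\lesssim\eta^{-(N-2)}\sup_{S'}a_h ,
\]
with a constant independent of $\tau$, $S'$ and $\eta$.
\end{lemma}

\begin{proof}
Consider the ideal of $\bar R_h$ generated by all the $\Pi_b$. The semisimple
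quotient of $\bar R_h$ modulo this ideal is the sum of the damped blocks. The image
of $\cA_h$ has joint spectral radius less than $1$ in each of them. The same is
then true in $\bar R_h$ modulo the ideal, because the joint spectral radius of a
block triangular set is determined by its diagonal blocks. By (M) and (U), there is
a standard integer $j$ with
\[
\cA_{jh}\subseteq C\sum_b\hull(K_0\Pi_bK_0)+\frac1{2C_0}K_0 ,
\]
where $b$ runs over the undamped blocks.

Let $\ell$ be any internal linear functional on matrices. Put
\[
\varphi(\sigma)=\sup|\ell(K_\sigma)|,\qquad
\varphi_b(\sigma)=\sup|\ell(K_\sigma\Pi_bK_0)| .
\]
The last inclusion and \eqref{KK} give, uniformly in $\ell$ and $\sigma$,
\begin{equation}\label{contract}
\varphi(\sigma+jh)\le C\sum_b\varphi_b(\sigma)+\tfrac12\varphi(\sigma),\qquad
\varphi_b(\sigma)\lesssim\varphi(\sigma).
\end{equation}

Translate $S'$ by $dH-\tau$. In the translated set choose points
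$\tau_1<\dots<\tau_{N-1}$ with gaps at least $\eta H/(2N)$, and put
$\Gamma=\eta^{-(N-2)}\max_i\varphi(\tau_i)$. By Lemma \ref{group} and (U),
$\varphi_b(dH+\theta H)$ is comparable, uniformly for $\theta\in[0,3]$, with the
supremum of the moduli of the functions
\[
g(\theta)=\ell(yu^\theta z),\qquad y\in K_{dH}\Pi_b,\quad z\in K_0 .
\]
The rank $k$ of $\Pi_b$ is at most $N-1$, and $\|\log u\|\le2\eps$. By the
Cayley--Hamilton theorem, the derivatives of $g$ at $0$ satisfy a recurrence of
order $k$ whose coefficients have total modulus at most
$(1+2\eps)^k-1\le\eps_0$. So Lemma \ref{interp} applies, and
$\varphi_b\lesssim\Gamma$ on $[dH,(d+3)H]$.

Let $\Omega$ be the supremum of $\varphi$ on $[\tau_1,(d+3)H]$. On
$[\tau_1,\tau_1+jh]$ we have $\varphi\lesssim\varphi(\tau_1)\le\Gamma$, by
\eqref{KK}. On the rest of the interval \eqref{contract} gives
$\varphi\le C\Gamma+\Omega/2$. Hence $\Omega\lesssim\Gamma$. Let $x$ and $v$
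define the scalar envelope $a$. Take $\ell(\Phi)=\langle v,\Phi\Psi x\rangle$ and
pass to the supremum over $\Psi\in\cA_{\tau-dH}$.
\end{proof}

\subsection{\underline{Proof of Proposition \ref{long}}}

Put $s'=s/(8N^4)$. We construct an increasing chain of scales that starts at $h_*$
and stops as soon as it reaches a value not less than $s'$.

Let $h<s'$ be the current scale, and consider the property $(P_H)$ associated with
it. If $(P_{s'})$ holds, the next scale is $H=s'$. Otherwise take the largest
hyperinteger $i\ge0$ for which $(P_{2^ih})$ holds, and put $H=2^ih$. Then $H<s'$
and $(P_{2H})$ fails. By Lemma \ref{select} the type of $2H$, which is the type of
$H$, differs from that of $h$. So the chain has at most $2N^4$ steps, and Lemma
\ref{range} applies to each of them.

We carry the set $S$ along this chain. Consider a step from $h$ to $H$, with current
set $S_0\subseteq[s,\infty)$. Cut $[s,\infty)$ into consecutive intervals of length
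$H$, and note that $s\ge dH$. Let $\mu(\eta)$ be the total length of those intervals
in which $S_0$ has density greater than $\eta$. Then
$\int_0^1\mu(\eta)\,d\eta=|S_0|$. Put $\beta=(N-2)/\kappa<1$. For some
$\eta\in(0,1)$ we must have
\[
\mu(\eta)\ge\tfrac12(1-\beta)\,\eta^{-\beta}|S_0| .
\]
Let $S_1$ be the union of the corresponding intervals, translated to the right by
$H$. By Lemma \ref{range},
\[
\sup_{S_1}a_H\lesssim\eta^{-(N-2)}\sup_{S_0}a_h
\lesssim\Bigl(\frac{|S_1|}{|S_0|}\Bigr)^{\kappa}\sup_{S_0}a_h .
\]

Each step increases the supremum of the set by at most $2s'$, so the last set lies
in $[s,5s/2]$. Multiplying the inequalities, we find a point $\tau\in[s,5s/2]$ with
\[
a_{s'}(\tau)\lesssim(s/|S|)^\kappa\sup_Sa_{h_*}.
\]
By \eqref{window}, $a(t)\lesssim(t/s)^{N-1}a_{s'}(\tau)$. This is the inequality of
the Proposition with a standard constant, contrary to the choice of the
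counterexamples. \qed

\section{PROOF OF THE MAIN THEOREM}\label{S7}

We return to ordinary numbers, and $C,c$ again depend only on $N$. Write $n=N-1$, so
that $\kappa=n-1/2$. Rescale time so that $t=1$. By homogeneity in $x$, Theorem
\ref{main} reduces to the following assertion. If $a$ is an envelope with
$M=a(1)>0$, then the set $E=\{\tau\in[0,1]:a(\tau)\le1\}$ satisfies
\begin{equation}\label{goal}
|E|\le CM^{-1/n}.
\end{equation}

If $h_*\ge1$, this is Proposition \ref{short}. Let $h=h_*<1$, and put
$W(\tau)=h^{-1}|E\cap[\tau,\tau+h]|$. By Proposition \ref{short} and Fubini's theorem,
\[
W(\tau)\le\min\{1,\,Ca_h(\tau)^{-1/n}\},\qquad
|E|\le hW(0)+\int_0^1W(\tau)\,d\tau .
\]
We estimate the integral on three parts of $[0,1]$.

\subsection{\underline{The two ends of the interval}}

By \eqref{window}, $a_h(\tau)\ge cMh^n$ on $[0,1]$. Thus $W\le CM^{-1/n}/h$. So
$hW(0)$ and the integral over $[0,2h]\cap[0,1]$ are at most $CM^{-1/n}$.

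Next cut $[1/4,1)$ into consecutive intervals $[\tau_i,\tau_i+l_i]$, where
$\tau_0=1/4$ and $l_i=(1-\tau_i)/3$. Since $\tau_i\ge l_i$, we can apply Proposition
\ref{long} with the origin moved to $\tau_i-l_i$, and with $s=l_i$, $t=4l_i$. It gives
\[
|\{\tau\in[\tau_i,\tau_i+l_i]:a_h(\tau)\le\lambda M\}|\le Cl_i\lambda^{1/\kappa},
\qquad\lambda>0 .
\]
As $\kappa<n$, the integral of $a_h^{-1/n}$ over this interval is at most
$Cl_iM^{-1/n}$. Summing over $i$ gives $\int_{1/4}^1W\le CM^{-1/n}$.

\subsection{\underline{Dyadic intervals}}

The rest of $[0,1]$ is covered by the finitely many intervals $I_j=[s_j,2s_j]$ with
$s_j=2^{-j}\ge h$ and $j\ge3$. Put
\[
B_j=\sup_{\sigma\ge6s_j}a(\sigma)/\sigma^n .
\]
These numbers are finite by \eqref{window}. They are nondecreasing in $j$, and
$B_j\ge M$. Group the indices $j$ according to the value $B=2^iM$, $i\ge0$, for which
$B\le B_j<2B$. It suffices to prove that for each group
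\begin{equation}\label{groupsum}
\sum_j\int_{I_j}W\le CB^{-1/n},
\end{equation}
since summation over $i$ then gives \eqref{goal}.

Let $j$ belong to the group, and let $s=s_j$. There is $t'\ge6s$ with
$a(t')\ge B{t'}^n/2$. Proposition \ref{long}, applied on $[s,2s]$ and on $[2s,4s]$,
gives
\begin{equation}\label{distr}
|\{\tau\in[s,4s]:a_h(\tau)\le\lambda Bs^n\}|\le Cs\lambda^{1/\kappa},\qquad\lambda>0 .
\end{equation}
Let $Z_j=\{\tau\in I_j:W(\tau)>0\}$. By \eqref{distr}, the decreasing rearrangement of
$a_h^{-1/n}$ on $I_j$ is at most $C(Bs^n)^{-1/n}(s/y)^{\kappa/n}$ at the point $y$.
Integrating over $0<y<|Z_j|$, we get
\begin{equation}\label{block}
\int_{I_j}W\le CB^{-1/n}\Bigl(\frac{|Z_j|}{s}\Bigr)^{1/(2n)} .
\end{equation}

The trivial bound $|Z_j|\le s$ would lose a factor equal to the size of the group.
However, over a long group the envelope grows at the maximal rate, and Lemma
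\ref{extremal} then shows that the sets $Z_j$ are small.

Let $j^*$ be the largest index of the group, and put $t_0=6s_{j^*}\ge6h$. Then
\begin{equation}\label{upper}
a(\sigma)\le2B\sigma^n,\qquad\sigma\ge t_0 .
\end{equation}
At most three indices of the group have $s_j<t_0$. By \eqref{block} they contribute at
most $CB^{-1/n}$. The indices with $Bs_j^n<1$ contribute at most
$\sum s_j\le2B^{-1/n}$, since $W\le1$. So let $s=s_j\ge t_0$ and $Bs^n\ge1$.

By \eqref{window} and the choice of $t'$, there is $t''\in[2s,3s]$ with
$a(t'')\ge cBs^n$. Put $t_1=t''-t_0\in[s,3s]$. Let $x$ and $p$ define the envelope $a$.
Some $x'\in\cX(x,t_0)$ satisfies $T_{t_1}p(x')\ge cBs^n$. By \eqref{upper},
$T_\sigma p(x')\le2B(\sigma+t_0)^n$ for all $\sigma\ge0$. Lemma \ref{extremal} yields
\[
p_{t_0}\le C\Bigl(p+\frac{t_0}{s}\,\sup_{\sigma\ge0}e^{-\sigma/t_1}T_\sigma p\Bigr).
\]
Let $\tau'\in E\cap[s,3s]$. Apply $T_{\tau'}$ to this inequality, evaluate at $x$, and
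use \eqref{upper} together with $a(\tau')\le1$. The result is
\[
a_{t_0}(\tau')\le\lambda_jBs^n,\qquad
\lambda_j=C\Bigl(\frac1{Bs_j^n}+\frac{t_0}{s_j}\Bigr).
\]

If $\tau\in Z_j$, then $[\tau,\tau+h]$ contains such a point $\tau'$, and
$[\tau+h,\tau+2h]\subseteq[\tau',\tau'+t_0]$. Hence $a_h\le\lambda_jBs^n$ on the set
$Z_j+h\subseteq[s,3s]$. By \eqref{distr}, $|Z_j|\le Cs\lambda_j^{1/\kappa}$. Now
\eqref{block} gives
\[
\int_{I_j}W\le CB^{-1/n}\lambda_j^{1/(2n\kappa)} .
\]
On the indices under consideration, each of the sequences $1/(Bs_j^n)$ and $t_0/s_j$ is
part of a geometric progression, with ratio $2^n$ or $2$ and with terms at most $1$.
So the sum of the numbers $\lambda_j^{1/(2n\kappa)}$ is at most $C$. This proves
\eqref{groupsum}, and with it Theorem \ref{main}. \qed

\medskip
Two questions remain open. The first is whether one can take $C_N=C^{N-1}$ with an
absolute constant $C$, as in \eqref{Naz}. The second is whether the exponent $N-1$ is
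valid for all $\cO$-families; Sections \ref{S5} and \ref{S6} use matrices in an
essential way.

\end{document}
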